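# A Short Proof of Composition for Bounded-Leakage Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the composition theorem of Ligett, Peale and Reingold [8] for bounded-leakage differential privacy. The theorem has two parts. First, any composition bound valid for all differentially private mechanisms with given parameters remains valid in the presence of leakage. Second, bounded-leakage private mechanisms obey the advanced composition bound. As in the original, queries may be adaptive, the privacy parameters are fixed in advance, and each round uses fresh randomness. The original proof reduces to differential privacy and then cites the advanced composition theorem. Ours uses no earlier result about privacy. It iterates one inequality, obtained by applying the definition of privacy twice and adding.

**2012 ACM Subject Classification** Theory of computation → Theory of database privacy and security

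**Keywords and phrases** differential privacy, leakage, adaptive composition, hypothesis testing

## 1 Introduction and Related Work

Differential privacy (DP) [5] limits how much the output of a computation can depend on any one person's record. Its practical value rests largely on composition: the guarantee degrades in a controlled way when many computations are run. Private outputs are sometimes published next to information that has no such protection, such as exact census counts. For these situations, Ligett, Peale and Reingold [8] introduced *bounded-leakage differential privacy* (blDP), which asks for the DP guarantee after conditioning on the leaked value.

Their main technical result is that leakage does not make composition worse. General DP composition bounds carry over to blDP [8, Theorems 26 and 31], and so blDP satisfies advanced composition [8, Theorem 16]. Their proof builds an auxiliary DP mechanism for each query and matches the views of two adversaries. It then invokes the theorem of Dwork, Rothblum and Vadhan [6], which contains all of the quantitative work.

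### Our Contributions

We prove these three theorems from the definitions (Section 2), including the part that [8] imports.

The core of the proof (Section 3) is an inequality for two arbitrary bounded non-negative functions of a single reply (Lemma 4). We take these functions to be the adversary's weighted error probabilities in the remaining rounds. Induction then gives the exact composition bound (Proposition 5). Both parts of the composition theorem (Section 4) follow by evaluating this bound: one example shows that it is attained, and a coin-flipping estimate gives the advanced composition formula. Under an independent-participation assumption, the same bound yields the Big-World theorem of [8] (Section 5).

The simplification is that we never modify, decompose or simulate the mechanisms being composed, and never form their densities or likelihood ratios. The case $\delta>0$ needs no separate argument, and no martingale inequality is used. The bounds themselves are known, and our contribution is the proof. All proofs are given in full in the appendices.

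### Additional Related Work

The reduction of [8] can be completed by any of three established arguments for DP.

Dwork, Rothblum and Vadhan [6] pass to nearby distributions with bounded likelihood ratio, bound the expected privacy loss, and apply Azuma's inequality. Bun and Steinke [1] and Steinke [10] streamline this approach with mixture decompositions and moment generating functions.

Kairouz, Oh and Viswanath [7] obtain the optimal bound from the testing interpretation of privacy [11]. They use Blackwell's theorem to simulate an arbitrary private mechanism by a four-outcome randomized response. Murtagh and Vadhan [9, Lemmas 3.4–3.6] construct the simulator explicitly, in two stages, and allow unequal parameters. Our Proposition 5 restates the bound of these two papers, and our extremal example is theirs. Lemma 4 can be viewed as a dual of their simulation lemma, and it removes the need for a simulator. Recent work on several simultaneous privacy constraints [2] also proceeds by simulation.

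The closest argument to ours is the composition of trade-off functions by Dong, Roth and Su [4], and of dominating pairs by Zhu, Dong and Wang [12, Theorem 10]. On that route, one shows that randomized response dominates each round at every threshold, and separately proves, by integrating densities, that domination is preserved under composition. We track an equivalent quantity, also at every threshold, but Lemma 4 replaces both steps. Recursions over the rounds with a random-walk interpretation appear in Dong, Durfee and Rogers [3].

We are not aware of an earlier proof through Lemma 4. From [8] we keep the observation that the two conditional distributions in a blDP query satisfy the ordinary DP inequalities.

## 2 Model

Databases are elements of $\mathcal X^n$, where $n\ge1$ and $|\mathcal X|\ge2$. We write $x_0\sim x_1$ if they differ in one record. All sets, functions and strategies are taken to be measurable, and $u_+$ denotes $\max(u,0)$. The parameters of a single round satisfy $\epsilon\ge0$ and $0\le\delta\le1$. Nothing is lost here, since $\delta=1$ already imposes no constraint.

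▶ **Definition 1** (Closeness and DP). *Distributions $\mu_0,\mu_1$ are* $(\epsilon,\delta)$-close *if $\mu_b(S)\le e^\epsilon\mu_{1-b}(S)+\delta$ for every event $S$ and both $b\in\{0,1\}$. A mechanism $M(x,r)$ with random input $r$ is* $(\epsilon,\delta)$-DP *if its output distributions on any $x_0\sim x_1$ are $(\epsilon,\delta)$-close.*

▶ **Definition 2** (blDP [8]). *Let $M(x,r)$ be a mechanism and $P(x,r)$ a leakage function with countable range. The pair $(M,P)$ is* $(\epsilon,\delta)$-blDP *if the following holds for all $x_0\sim x_1$ and every value $o$ that $P$ takes with positive probability on both databases: the distributions of $M(x_b,r)$ conditioned on $P(x_b,r)=o$, for $b=0,1$, are $(\epsilon,\delta)$-close.*

Adaptive composition is defined by the following experiment from [8]. We allow the parameters $(\epsilon_1,\delta_1),\dots,(\epsilon_k,\delta_k)$ to differ between rounds, but they are fixed in advance.

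> **Algorithm 1** Experiment $b$.
>
> For $i=1,\dots,k$:
> 1. Using its coins and the earlier replies, the adversary chooses databases $x_0\sim x_1$, an $(\epsilon_i,\delta_i)$-blDP pair $(M,P)$, and a value $o$.
> 2. If $o$ has probability zero on either database, the reply is "null".
> 3. Otherwise, the reply is $M(x_b,r)$ for a fresh $r$ conditioned on $P(x_b,r)=o$.

The adversary's *view* $V_b$ consists of its coins and the $k$ replies.

▶ **Definition 3** (Adaptive composition [8]). *Adaptive composition is* $(\epsilon',\delta')$-blDP *if, for every adversary and every set $S$ of views,*
$$\Pr[V_0\in S]\le e^{\epsilon'}\Pr[V_1\in S]+\delta'.$$

We use only one feature of this experiment. In round $i$, the adversary's choice determines two $(\epsilon_i,\delta_i)$-close distributions $\mu_0,\mu_1$, and the reply is a fresh sample from $\mu_b$. In step 3 this is Definition 2, and in step 2 the two distributions are equal. We call any experiment with this feature a *sampling game*.

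## 3 The Relationship Between Closeness and Testing Error

Think of $S$ as the set of views on which the adversary guesses $b=0$. The inequality in Definition 3 can be rewritten as
$$\Pr[V_0\notin S]+e^{\epsilon'}\Pr[V_1\in S]\ge1-\delta'.$$
Our task is therefore to bound a weighted sum of the two error probabilities from below.

### 3.1 How Much Can One Reply Help?

In the next lemma, $f(y)$ and $g(y)$ play the role of the two weighted errors that remain after a reply $y$. We write $\mathbb E_b$ for expectation under $\mu_b$.

▶ **Lemma 4** (One round). *Let $\mu_0,\mu_1$ be $(\epsilon,\delta)$-close, and put $c=e^\epsilon$. For all bounded functions $f,g\ge0$,*
$$\mathbb E_0f+\mathbb E_1g\ \ge\ \frac{1-\delta}{1+c}\Big(\inf(cf+g)+\inf(f+cg)\Big).$$

The two infima place every point $(f(y),g(y))$ above two lines, which meet at a corner $(s,t)$. Wherever $f$ falls short of $s$, the function $g$ exceeds $t$ by at least $c$ times as much, and the same holds with the roles reversed. Switching between $\mu_0$ and $\mu_1$ loses at most that factor $c$, apart from the $\delta$ term. So each shortfall is paid for by a surplus.

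### 3.2 How Much Can $k$ Replies Help?

Let $\sigma_1,\dots,\sigma_k\in\{+1,-1\}$ be independent signs with $\Pr[\sigma_i=+1]=p_i:=e^{\epsilon_i}/(1+e^{\epsilon_i})$. For real $z$, define
$$Z=\sum_{i=1}^k\sigma_i\epsilon_i,\qquad F(z)=\prod_{i=1}^k(1-\delta_i)\cdot\mathbb E\min\big(1,e^{z-Z}\big).$$
The function $F$ depends only on the privacy parameters. Iterating Lemma 4 gives the optimal bound of [7, 9] in the following form.

▶ **Proposition 5** ($k$ rounds). *In a sampling game, for every adversary, every set $S$ of views and every real $z$,*
$$\Pr[V_0\notin S]+e^z\Pr[V_1\in S]\ge F(z).$$

## 4 Composition

By Proposition 5, adaptive composition is $(\epsilon',\delta')$-blDP whenever $F(\epsilon')\ge1-\delta'$. We prove both parts of the main theorem by checking an inequality of this form.

▶ **Theorem 6** (Composition for blDP [8]).

**(a)** *Suppose that, for all mechanisms $L_1,\dots,L_k$ with $L_i$ being $(\epsilon_i,\delta_i)$-DP, running them on one database with independent coins is $(\epsilon',\delta')$-DP. Then the adaptive composition of $(\epsilon_i,\delta_i)$-blDP pairs is $(\epsilon',\delta')$-blDP.*

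**(b)** *For $0<\delta'\le1$, the $k$-fold adaptive composition of $(\epsilon,\delta)$-blDP pairs is $(\epsilon',k\delta+\delta')$-blDP, where*
$$\epsilon'=\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon^2/2.$$

Part (a) implies Theorem 31 of [8]. That theorem assumes an adaptive bound for the class of $(\epsilon,\delta)$-DP mechanisms, and such a bound covers adversaries who fix their queries in advance.

Part (b) implies Theorem 16 of [8]. The last term of $\epsilon'$ is printed there as $k\epsilon(e^{\epsilon-1})$, while the corresponding term in [6] is $k\epsilon(e^\epsilon-1)$. Both are at least $k\epsilon^2$, so either version follows. (The sharper term is also known for DP [7].) The omitted values of $\delta'$ carry no content: $\delta'=0$ gives no finite $\epsilon'$, and $\delta'>1$ imposes no constraint.

Fixing the queries gives the non-adaptive statement, Theorem 26 of [8].

▶ **Corollary 7.** *Assume the hypothesis of Theorem 6(a). Let each $(M_i,P_i)$ be $(\epsilon_i,\delta_i)$-blDP, and let $r_1,\dots,r_k$ be independent. Then the mechanism $(M_i(x,r_i))_{i\le k}$ with leakage function $(P_i(x,r_i))_{i\le k}$ is $(\epsilon',\delta')$-blDP.*

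## 5 Application: Big-World Privacy

In the Big-World setting of [8], each of $k$ studies selects part of a population and runs a mechanism, with fresh coins, on the selected records. Let the populations $D,D'$ differ only in the record of individual $i$. Let $J$ be the set of studies that select $i$, and suppose an integer $T\ge|J|$ is leaked. The joint distribution of $(J,T)$ may depend on $i$'s record. We make the assumptions of that setting explicit as follows.

1. Each study has $(\epsilon,\delta)$-close outputs on inputs that differ by adding, removing or replacing $i$'s record.
2. The list $W$ of everyone else's participations is independent of $(J,T)$, and has the same distribution under $D$ and $D'$.

▶ **Theorem 8** ([8, Theorem 17]). *Under these assumptions, suppose $T=t$ has positive probability under both $D$ and $D'$. Conditioned on $T=t$, the joint output distributions of the $k$ studies under $D$ and $D'$ are $(2t\epsilon,2t\delta)$-close.*

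## 6 Future Directions

Lemma 4 uses one corner because a single pair $(\epsilon,\delta)$ supplies two slopes. A version with several corners might shorten the analysis of simultaneous privacy constraints in [2]. It would also be useful to know what can be proved this way when the privacy parameters are chosen adaptively, or when rounds share randomness. Our argument covers neither setting.

## A Proofs from Section 3

**Proof of Lemma 4.** Let $0\le h\le m$. Applying closeness to the events $\{h>u\}$ and integrating over $u\in[0,m]$ gives
$$\mathbb E_bh\le c\,\mathbb E_{1-b}h+\delta m.\tag{1}$$

Put $A=\inf(cf+g)$ and $B=\inf(f+cg)$. Since $f,g\ge0$ and $c\ge1$, we have $A\le cB$ and $B\le cA$. Hence there are $s,t\ge0$ with
$$cs+t=A,\qquad s+ct=B.$$
Explicitly, $s=\frac{cA-B}{c^2-1}$ and $t=\frac{cB-A}{c^2-1}$ if $c>1$, and $s=t=A/2$ if $c=1$.

The inequalities $cf+g\ge A$ and $f+cg\ge B$ now read $c(s-f)\le g-t$ and $c(t-g)\le f-s$. As $(s-f)_+\le s$ and $(t-g)_+\le t$, inequality (1) gives
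$$\begin{aligned}
\mathbb E_0(s-f)_+&\le c\,\mathbb E_1(s-f)_++\delta s\le\mathbb E_1(g-t)_++\delta s,\\
\mathbb E_1(t-g)_+&\le c\,\mathbb E_0(t-g)_++\delta t\le\mathbb E_0(f-s)_++\delta t.
\end{aligned}$$
Add these and use $u_+-(-u)_+=u$ to get
$$(s-\mathbb E_0f)+(t-\mathbb E_1g)\le\delta(s+t).$$
Since $s+t=(A+B)/(1+c)$, this is the claim. ◀

**Proof of Proposition 5.** The adversary's coins do not depend on $b$, so we may fix them and average at the end. We induct on $k$. For $k=0$, the left side is $1$ or $e^z$, and $F(z)=\min(1,e^z)$.

For $k\ge1$, let $\mu_0,\mu_1$ be the distributions of the first reply and put $c=e^{\epsilon_1}$. Let $G$ be defined like $F$, using rounds $2,\dots,k$. Write $V_b^y$ for the view when the first reply is set to $y$ and the rest of Experiment $b$ is played out. Set
$$f(y)=\Pr[V_0^y\notin S],\qquad g(y)=e^z\Pr[V_1^y\in S].$$
For each $y$, the remaining rounds form a sampling game. The inductive hypothesis at $z-\epsilon_1$ and at $z+\epsilon_1$ gives
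$$cf(y)+g(y)\ge c\,G(z-\epsilon_1),\qquad f(y)+cg(y)\ge G(z+\epsilon_1).$$
By Lemma 4,
$$\Pr[V_0\notin S]+e^z\Pr[V_1\in S]=\mathbb E_0f+\mathbb E_1g\ge(1-\delta_1)\,\frac{c\,G(z-\epsilon_1)+G(z+\epsilon_1)}{1+c}.$$
The right side equals $(1-\delta_1)\,\mathbb E\,G(z-\sigma_1\epsilon_1)=F(z)$. ◀

## B Proofs from Section 4

**Proof of Theorem 6(a).** We apply the hypothesis to the randomized response of [7]. Fix $x_0\sim x_1$, and let $L_i$ have the following output probabilities.

| Input | $\top$ | $+1$ | $-1$ | $\bot$ |
|---|---|---|---|---|
| $x_0$ | $\delta_i$ | $(1-\delta_i)p_i$ | $(1-\delta_i)(1-p_i)$ | $0$ |
| any other database | $0$ | $(1-\delta_i)(1-p_i)$ | $(1-\delta_i)p_i$ | $\delta_i$ |

Apart from one entry of mass $\delta_i$, each row is at most $e^{\epsilon_i}$ times the other. So $L_i$ is $(\epsilon_i,\delta_i)$-DP.

Let $\pi_b$ be the joint output distribution of $L_1,\dots,L_k$ on $x_b$, and let $S=\{y:\pi_0(y)>e^{\epsilon'}\pi_1(y)\}$. The hypothesis gives
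$$1-\delta'\le\pi_0(S^c)+e^{\epsilon'}\pi_1(S)=\sum_y\min\big(\pi_0(y),e^{\epsilon'}\pi_1(y)\big).$$
Only strings $y\in\{+1,-1\}^k$ contribute to the sum. For these,
$$\pi_0(y)=\prod_i(1-\delta_i)\cdot\Pr[\sigma=y],\qquad\pi_1(y)=\pi_0(y)\,e^{-\sum_iy_i\epsilon_i}.$$
The sum is therefore $F(\epsilon')$, and Proposition 5 finishes the proof. ◀

**Proof of Theorem 6(b).** We show that $\Pr[Z>\epsilon']\le\delta'$ by the usual Chernoff calculation (compare [1, 7]). If $\epsilon=0$, then $Z=\epsilon'=0$ and this is clear. Otherwise, for $\lambda\ge0$, the bound $\tanh u\le u$ for $u\ge0$ gives
$$\ln\mathbb E\,e^{\lambda\sigma_1\epsilon}=\ln\frac{\cosh((\lambda+\frac12)\epsilon)}{\cosh(\epsilon/2)}=\int_{\epsilon/2}^{(\lambda+1/2)\epsilon}\tanh u\,du\le\frac{\lambda(\lambda+1)\epsilon^2}{2}.$$
Put $\ell=\ln(1/\delta')$ and $\lambda=\sqrt{2\ell/k}\,/\epsilon$. By independence and Markov's inequality,
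$$\Pr[Z>\epsilon']\le\exp\Big(\frac{k\lambda(\lambda+1)\epsilon^2}{2}-\lambda\epsilon'\Big)=\exp(\ell-2\ell)=\delta'.$$
Hence $F(\epsilon')\ge(1-\delta)^k\Pr[Z\le\epsilon']\ge1-k\delta-\delta'$, and Proposition 5 finishes the proof. ◀

**Proof of Corollary 7.** Fix $x_0\sim x_1$ and a leaked value $(o_1,\dots,o_k)$ that has positive probability on both. The conditioning event is the intersection of the events $P_i(x_b,r_i)=o_i$, and the $i$th of these involves only $r_i$. After conditioning, the $r_i$ are thus still independent, each conditioned on its own event. So the output is distributed as the replies in Experiment $b$ to the fixed queries $(x_0,x_1,M_i,P_i,o_i)$. Apply Theorem 6(a) with the two databases in each order. ◀

## C Details on the Big-World Application

**Proof of Theorem 8.** As in [8], we count the studies that involve $i$ under either population. Draw $J$ and $J'$ from the distributions of $i$'s participation set given $T=t$, under $D$ and $D'$ respectively. Draw a single $W$ independently of both. By the second assumption, $(W,J)$ and $(W,J')$ have the correct conditional distributions under $D$ and $D'$.

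Fix $W$, $J$ and $J'$. A study outside $J\cup J'$ receives the same input in both cases, so its output distributions are $(0,0)$-close. There are at most $2t$ other studies, and by the first assumption each has $(\epsilon,\delta)$-close output distributions.

The studies thus form a sampling game in which $Z\le2t\epsilon$ always holds. Therefore
$$F(2t\epsilon)=(1-\delta)^{|J\cup J'|}\ge1-2t\delta.$$
Proposition 5, applied with $D$ and $D'$ in each order, shows that the two joint output distributions are $(2t\epsilon,2t\delta)$-close. The inequalities defining closeness are linear, so they survive averaging over $W$, $J$ and $J'$. ◀
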